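# Training Multiclass Kernel-based Vector Machines at the Cost of One-against-all

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a randomized algorithm that trains Crammer and Singer's model with $l$ samples, $m$ classes and any Mercer kernel to inverse polynomial accuracy in $O(ml^\omega)$ operations. Here $\omega>2$ is any attainable exponent of matrix multiplication. This is the cost of solving one dense linear system per class. In general, the dependence on the accuracy and on the regularization parameter is logarithmic. The algorithm follows the central path, but replaces the usual $\sqrt{ml}$ factorizations by a constant number. The remaining work is done by a new stochastic method whose iterations cost $O(l)$ each. The same proof reduces linear programming and monotone complementarity problems to polylogarithmically many matrix inversions and nearly quadratic additional work.

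## 1 Introduction

Suppose we are given samples $(\mathbf x_1,y_1),\dots,(\mathbf x_l,y_l)$ with labels in $\{1,\dots,m\}$, and a positive semidefinite kernel matrix $K$. Every class occurs, so $2\le m\le l$. One way to build a classifier is one-against-all, which trains $m$ independent binary Support Vector Machines (SVMs). Another is the model of Crammer and Singer [8], which couples the classes in a single quadratic program (QP) with $N=ml$ variables.

The standing objection to the second approach is its training time. Hsu and Lin [14] and Rifkin and Klautau [24] both recommended schemes built from binary machines. Niu and Yuan [22] responded with a parallel decomposition algorithm for general kernels. They proved its global convergence, and suggested interior point methods (IPMs) and second order information as next steps. We ask the underlying question: can the coupled model be trained as cheaply as $m$ binary ones?

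The worst-case bounds for decomposition methods are polynomial in $1/\epsilon$, where $\epsilon$ is the accuracy [15, 19]. IPMs depend on $\log(1/\epsilon)$ instead. Suppose matrices of order $l$ can be multiplied in $O(l^\omega)$ operations; one may take $\omega=3$, or $\omega=2.372$ [1]. No bound below $ml^\omega$ is known for one-against-all at high accuracy. For the coupled model a single Newton step already costs $O(ml^\omega)$, and the classical analysis needs about $\sqrt N$ steps [20].

Two recent lines of work reduce the cost of these steps by maintaining an inverse. The first solves dense problems in about $N^\omega$ operations [7, 17, 2, 16]. The second exploits small treewidth [10, 12, 13]. For linear programs with our sparsity pattern it gives about $ml^{(\omega+3)/2}$. Both remain polynomially more expensive than one-against-all.

We close this gap. Theorem 4.2 and Corollary 4.3 show that Crammer and Singer's model can be trained in $O(ml^\omega)$ operations, for every $m\le l$ and every kernel. No inverse is maintained. After one factorization, we describe a distant point of the central path as the zero of a monotone map. The $\ell_1$ norm of this zero is exactly its divergence from the current point. A rough approximation of the zero reduces the divergence, and stochastic mirror descent finds one more cheaply than another factorization.

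Several ingredients come from earlier work. The logarithmic coordinates and the divergence are Permenter's [23], and Lemma 2.1 is a variant of his estimate. Chubanov [5] alternates a first order procedure with rescaling, but needs a number of rescalings proportional to the dimension. Lin, Ma, Ye and Zhang [18] use a first order method within an IPM, with a bound polynomial in $1/\epsilon$. We use stochastic mirror descent [21], the hyperbolic entropy [11], clipping [6], and sampling after a Hadamard transform as in [9]. Carmon, Jin, Sidford and Tian [4] showed that $\ell_1$ problems with small Euclidean row norms admit very cheap stochastic iterations. The new parts are the monotone reformulation (Lemmas 2.2 and 2.3) and the method that solves it (Theorem 3.2).

Section 2 gives the framework and proves its convergence. Section 3 treats the subproblem. Section 4 describes the implementation and proves the main bounds. Section 5 compares them with earlier ones, and Section 6 concludes.

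## 2 The New Path Following Algorithm

Let $b_r\in\{0,1\}^l$ indicate the samples of class $r$, and let $\alpha_r\in\mathbb R^l$ collect the dual variables of that class. With $z_r=b_r-\alpha_r$ and regularization parameter $\beta>0$, the dual problem of [8, 22] is

$$\min_z\ f(z)=\sum_{r=1}^m\Big[\tfrac12(b_r-z_r)^TK(b_r-z_r)-\beta\, b_r^T(b_r-z_r)\Big]\quad\text{s.t.}\quad\sum_{r=1}^m z_r=\bar1,\ \ z\ge0. \tag{2.1}$$

Here $\bar 1$ is the vector of ones. We measure accuracy by
$$\operatorname{gap}(z)=\max\{\nabla f(z)^T(z-z'):z'\text{ feasible}\}\ \ge\ f(z)-\min f .$$
This is the $\ell_1$ norm of the vector $\ell(\alpha)$ that Niu and Yuan use for selection and termination.

Scalar functions, products and quotients act entrywise on vectors. We write $t^\pm=\max\{\pm t,0\}$, and $\|\cdot\|$ is the Euclidean norm. We count real arithmetic operations, including comparisons, square roots, exponentials, logarithms and uniform random numbers. The matrix $K$ is evaluated once.

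Let $\mathsf M(l)\ge l^2$ bound the cost of multiplying two matrices of order $l$ and of inverting a positive definite one. For an attainable exponent $\omega>2$ we have $\mathsf M(l)=O(l^\omega)$ [3].

### 2.1 The Basic Framework

Put $c_r=\beta b_r-Kb_r$, so that $\nabla_rf(z)=Kz_r+c_r$, and define
$$\mathcal F=\Big\{(z,s):\ \sum_rz_r=\bar1,\ \ s_r=Kz_r+c_r-v\ \text{ for all } r\text{ and some }v\in\mathbb R^l\Big\}.$$
Since $K$ is positive semidefinite, $\mathcal F$ is monotone:
$$(z-z')^T(s-s')\ge0\qquad\forall\,(z,s),(z',s')\in\mathcal F. \tag{2.2}$$

We call $(z,s)\in\mathcal F$ *$\mu$-balanced* if $z,s>0$ and $\mu/4\le z_js_j\le\mu$ for all $j$. For such a pair and any feasible $z'$, we have $\nabla f(z)^T(z-z')=s^T(z-z')\le s^Tz$. Hence
$$\operatorname{gap}(z)\le N\mu. \tag{2.3}$$

A starting pair is easy to find. Let $R=\beta+l\max_iK_{ii}$, and set every entry of $z$ to $1/m$. Then $\|\nabla f(z)\|_\infty\le R$. With $s=\nabla f(z)+2R\bar1$, the pair is $(3R/m)$-balanced.

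For each $\mu>0$, minimizing $f(z)-\mu\sum_j\ln z_j$ over the feasible set yields a pair
$$\big(\sqrt\mu\,e^{u(\mu)},\ \sqrt\mu\,e^{-u(\mu)}\big)\in\mathcal F .$$
These pairs form the central path. We measure the distance to it by the divergence
$$D(u,u')=\sum_j\eta(u_j-u_j'),\qquad \eta(t)=e^t+e^{-t}-2 .$$

Given any $u\in\mathbb R^N$ and $\mu>0$, introduce local coordinates $(p,q)$ by
$$z=\sqrt\mu\,e^{u}(\bar1+p),\qquad s=\sqrt\mu\,e^{-u}(\bar1+q). \tag{2.4}$$
For each $\xi\in\mathbb R^N$, exactly one point of $\mathcal F$ has $p+q=\xi$. To see this, let
$$U_r=\operatorname{diag}(e^{-u_r}),\qquad H_r=(K+U_r^2)^{-1},\qquad G=\sum_rH_r .$$
The condition $p+q=\xi$ becomes $z_r=H_r\big(\sqrt\mu\,U_r(2\cdot\bar1+\xi_r)-c_r+v\big)$. As $G$ is positive definite, $\sum_rz_r=\bar1$ determines $v$. The resulting $p=p(\xi)$ is
$$p(\xi)_r=d_r+P_r\xi_r-A_r\sum_{r'}C_{r'}\xi_{r'}, \tag{2.5}$$
where $d=p(0)$, $P_r=U_rH_rU_r$, $A_r=U_rH_rG^{-1}$ and $C_r=H_rU_r$.

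We call the computation of $d$ and these matrices a *factorization* at $(u,\mu)$. It costs $O(m\mathsf M(l))$ operations. The framework below also uses a randomized *trial*, which is specified in Section 3.

**Algorithm 1** Path Following Framework

> **Step 0. Initialization.** Input $\epsilon>0$, $\nu\ge2$, an odd integer $n_T$ and a $\mu$-balanced pair $(z,s)$.
>
> **Step 1. Termination Test.** If $N\mu\le\epsilon$, output $z$ and stop. Otherwise set $u=\frac12\ln(z/s)$, $\mu:=\mu/\nu^2$ and $\Delta=2\nu N$.
>
> **Step 2. Rescaling.** While $\Delta>1/4$, do the following. Factorize at $(u,\mu)$ and run $n_T$ independent trials. Add the entrywise median of their outputs to $u$. Set $\Delta:=\Delta/\nu$.
>
> **Step 3. Newton Step.** Factorize at $(u,\mu)$. If $\|d\|_\infty>3/4$, report failure. Otherwise define $(z,s)$ by (2.4) with $(p,q)=(d,-d)$, and go to Step 1.

### 2.2 The Basic Rescaling Rule

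Fix $(u,\mu)$. The ideal correction is $w^*=u(\mu)-u$. We describe a correction $w$ by either of the vectors
$$\zeta=\operatorname{sign}(w)\,\eta(w),\qquad h=\operatorname{sign}(w)\,(1-e^{-|w|}).$$
Entry by entry, $w$, $\zeta$ and $h$ are increasing odd functions of one another. Direct substitution gives
$$e^{w}-1=\zeta^++h,\qquad e^{-w}-1=\zeta^--h,\qquad \zeta=\frac{h|h|}{1-|h|}. \tag{2.6}$$
We regard $\zeta$ as the variable and write $h=h(\zeta)$. Let $\zeta^*$ and $h^*$ correspond to $w^*$. Then
$$\|\zeta^*\|_1=D(u,u(\mu)),\qquad \|h(\zeta)\|^2\le\|\zeta\|_1. \tag{2.7}$$

Define
$$\hat h(\zeta)=p(|\zeta|)-\zeta^+,\qquad F(\zeta)=h(\zeta)-\hat h(\zeta),\qquad \Gamma(\zeta)=F(\zeta)^T(\zeta-\zeta^*). \tag{2.8}$$
By (2.6), $F(\zeta^*)=0$. The subproblem is to find a vector $\zeta$ with small $\Gamma(\zeta)$. The function $\Gamma$ is used only in the analysis.

From $\zeta$ we obtain a correction $w'(\zeta)$ by the rule
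$$h_j'=\begin{cases}h_j&\text{if }|h_j|\ge\frac14,\\ \text{the projection of }\hat h_j\text{ onto }[-\frac12,\frac12]&\text{otherwise,}\end{cases}\qquad w'=-\operatorname{sign}(h')\ln(1-|h'|). \tag{2.9}$$

### 2.3 Global Convergence Proof

**Lemma 2.1.** *If $(z,s)$ is $\mu$-balanced, $u=\frac12\ln(z/s)$ and $\mu'=\mu/\nu^2$, then $D(u,u(\mu'))\le2\nu N$.*

*Proof.* Let $\pi=zs$, so that $z=\sqrt\pi e^u$ and $s=\sqrt\pi e^{-u}$. Applying (2.2) to this pair and the central pair for $\mu'$, we get
$$\sum_j\sqrt{\pi_j\mu'}\ \eta\big(u_j-u_j(\mu')\big)\le\sum_j\big(\sqrt{\pi_j}-\sqrt{\mu'}\big)^2\le N\mu .$$
The claim follows because $\sqrt{\pi_j\mu'}\ge\mu/(2\nu)$. □

**Lemma 2.2.** *For any $\zeta\in\mathbb R^N$, let*
$$\gamma_j=(h_j-h_j^*)(\zeta_j-\zeta_j^*)+\zeta_j^+\zeta_j^{*-}+\zeta_j^-\zeta_j^{*+}\ \ge0 .$$
*Then*
$$\eta(w_j-w_j^*)=\gamma_j+(h_j-h_j^*)^2, \tag{2.10}$$
$$\Gamma(\zeta)\ge\|\hat h-h^*\|^2+\sum_j\gamma_j, \tag{2.11}$$
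$$\|F(\zeta)\|^2\le2\Gamma(\zeta)+4\big(\|\zeta\|_1+\|\zeta^*\|_1\big). \tag{2.12}$$

*Proof.* Since $\zeta^+\zeta^-=\zeta^{*+}\zeta^{*-}=0$, we have
$$-(\zeta_j^+-\zeta_j^{*+})(\zeta_j^--\zeta_j^{*-})=\zeta_j^+\zeta_j^{*-}+\zeta_j^-\zeta_j^{*+}.$$
Substituting (2.6) into $\eta(w-w^*)=-(e^w-e^{w^*})(e^{-w}-e^{-w^*})$ now gives (2.10).

The point with local coordinates $(\zeta^++\hat h,\ \zeta^--\hat h)$ lies in $\mathcal F$, because these coordinates sum to $|\zeta|$ and the first is $p(|\zeta|)$. The central pair has coordinates $(\zeta^{*+}+h^*,\ \zeta^{*-}-h^*)$. Put $a=\hat h-h^*$. By (2.2) and (2.4),
$$(\zeta^+-\zeta^{*+}+a)^T(\zeta^--\zeta^{*-}-a)\ge0 .$$
Expanding the product, we obtain
$$-a^T(\zeta-\zeta^*)\ge\|a\|^2+\sum_j\big(\zeta_j^+\zeta_j^{*-}+\zeta_j^-\zeta_j^{*+}\big). \tag{2.13}$$
As $F=(h-h^*)-a$, this proves (2.11).

Finally, $\|F\|^2\le2\|a\|^2+4\|h\|^2+4\|h^*\|^2$. So (2.12) follows from (2.11) and (2.7). □

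**Lemma 2.3.** *For any $\zeta$, the rule (2.9) satisfies $D(u+w'(\zeta),u(\mu))\le51\,\Gamma(\zeta)$.*

*Proof.* Fix a coordinate and drop its index. By (2.11), it suffices to prove
$$\eta(w'-w^*)\le51\big(\gamma+(\hat h-h^*)^2\big).$$

We first show that
$$\max\{|h|,|h^*|\}\ge\tfrac14\quad\Longrightarrow\quad\eta(w-w^*)\le7\gamma. \tag{2.14}$$
The function $\varphi(t)=t|t|/(1-|t|)$ is odd, and it is convex on $[0,1)$. Let $t\ge1/4$ and $|t'|\le t$ with $t'\ne t$. The slope of $\varphi$ between $t'$ and $t$ is at least $\varphi(t)/t\ge1/3$ if $t'\ge0$. It is at least $\varphi(t)/(2t)\ge1/6$ if $t'<0$. By symmetry, the hypothesis of (2.14) therefore implies $(h-h^*)^2\le6\gamma$. Together with (2.10), this proves (2.14).

If $|h|\ge1/4$, then $w'=w$ and (2.14) applies.

Suppose $|h|<1/4$ and $|h^*|\le1/2$. Then $|h'-h^*|\le|\hat h-h^*|$. On $[-\frac12,\frac12]$, the correction is a 2-Lipschitz function of $h$ with values in $[-\ln2,\ln2]$. Since $\eta(t)\le1.25\,t^2$ for $|t|\le\ln4$, we get $\eta(w'-w^*)\le5(\hat h-h^*)^2$.

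Suppose lastly that $|h|<1/4$ and $|h^*|>1/2$. Then $\gamma\ge\frac14\big(\varphi(\frac12)-\varphi(\frac14)\big)=\frac5{48}$, and $|w'-w|\le\ln\frac83$. Hence
$$\eta(w'-w^*)+2\le\tfrac83\big(\eta(w-w^*)+2\big).$$
By (2.14), $\eta(w'-w^*)\le\frac{56}3\gamma+\frac{10}3\le51\gamma$. □

**Theorem 2.4.** *Let $0<\epsilon\le R$ and $0<\delta<1$. Suppose that, whenever $D(u,u(\mu))\le\Delta\le2\nu N$, a trial returns with probability at least $7/8$ a vector $w'$ such that*
$$D(u+w',u(\mu))\le\Delta/(4\nu). \tag{2.15}$$
*Define*
$$n_F=\Big\lceil\tfrac12\log_\nu\frac{3lR}{\epsilon}\Big\rceil\,\big(1+\lceil\log_\nu(8\nu N)\rceil\big), \tag{2.16}$$
*and let $n_T$ be the least odd integer not below $32\ln(n_F/\delta)$. Then Algorithm 1, started from the pair of Section 2.1, performs at most $n_F$ factorizations. It fails with probability at most $\delta$. Any output $z$ is feasible and has $\operatorname{gap}(z)\le\epsilon$.*

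*Proof.* A pair formed in Step 3 lies in $\mathcal F$, is positive, and has products $\mu(1-d_j^2)\in[7\mu/16,\mu]$. It is therefore $\mu$-balanced, and (2.3) proves the claim about the output. Initially $N\mu=3lR$, which gives the count (2.16).

We next show that $D(u,u(\mu))\le\Delta$ throughout Step 2, with probability at least $1-\delta$. This holds on entry by Lemma 2.1. Assume it holds before one pass of the loop, and call a trial good if it satisfies (2.15). By Hoeffding's inequality, at least $3n_T/4$ trials are good, except with probability $e^{-n_T/32}\le\delta/n_F$.

Let $\bar w$ be the entrywise median. For each $j$, at least half of the trials have $|w_j'-w_j^*|\ge|\bar w_j-w_j^*|$. At least $n_T/4$ of these are good. Summing over $j$, we get
$$\frac{n_T}4\,D(u+\bar w,u(\mu))\le\sum_{\text{good trials}}D(u+w',u(\mu))\le\frac{n_T\Delta}{4\nu}.$$
So the bound persists with $\Delta/\nu$ in place of $\Delta$. A union bound covers all passes.

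On this event Step 3 is reached with $\|\zeta^*\|_1\le1/4$. At $\zeta=0$ we have $\hat h=d$, so (2.13) gives $\|d-h^*\|\le\|\zeta^*\|\le1/4$. By (2.7), $\|h^*\|\le1/2$. Thus $\|d\|\le3/4$ and no failure is reported. □

## 3 Stochastic Mirror Descent for the Subproblems

By Lemma 2.3, a trial only has to make $\Gamma(\zeta)$ a small fraction of $\Delta$, where $\|\zeta^*\|_1\le\Delta$. This suggests mirror descent. However, one evaluation of $F$ costs $O(ml^2)$ operations, which is too much to spend on an iteration. We therefore observe a single linear measurement of $F$ in each iteration, and we change a single entry of $\zeta$.

The measurement uses a random vector $g$ with
$$g\in\{-1,1\}^N,\qquad \mathbb E\,gg^T=I. \tag{3.1}$$
Section 4 chooses its distribution. With a sufficiently large absolute constant $c_0$, set
$$L=\ln(3N),\quad \Lambda=32L\Delta,\quad T=\lceil c_0\nu^3NL^3\rceil,\quad \rho=(48000\,T\Lambda)^{-1/2},\quad \psi(t)=\frac\Delta N\cosh t .$$

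The method keeps a mirror iterate $\theta$ and a delayed copy $\tilde\theta$, which defines $\zeta$. It also keeps a snapshot $\bar\theta$ for sampling.

**Algorithm 2** One Trial

> **Step 0. Initialization.** Set $\theta=\tilde\theta=\bar\theta=0$, $\chi=0$ and $t=1$. Draw $J$ uniformly from $\{1,\dots,T\}$.
>
> **Step 1. Index Selection.** Draw an index $j$ with probability proportional to $3\psi(\bar\theta_j)+\psi(\tilde\theta_j)$. Set $\tilde\theta_j:=\theta_j$, and let $\zeta=\psi'(\tilde\theta)$.
>
> **Step 2. Termination Test.** If $t=J$, return $w'(\zeta)$ as defined by (2.9).
>
> **Step 3. Mirror Step.** Draw a fresh $g$. Let $\sigma$ be the projection of $\rho\,g^TF(\zeta)$ onto $[-1,1]$. Set $\theta:=\theta-\sigma g$ and $\chi:=\chi+\sigma^2$. If $\chi>1$, return $0$.
>
> **Step 4. Snapshot Update.** If the sum of $|\sigma|$ since the last snapshot exceeds 1, set $\bar\theta:=\theta$. Set $t:=t+1$ and go to Step 1.

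Note that $\|\theta-\bar\theta\|_\infty\le1$ whenever Step 1 begins. Let
$$B(x,x')=\psi(x)-\psi(x')-\psi'(x')(x-x')\ \ge 0$$
be the Bregman distance of $\psi$.

**Lemma 3.1.** *Let $\psi_{\max}$ and $\psi_{\min}$ be the larger and the smaller of $\psi(x)$ and $\psi(x')$. Then*
$$(\psi'(x)-\psi'(x'))^2\le2\psi_{\max}B(x,x'), \tag{3.2}$$
$$\psi_{\max}\le2\psi_{\min}+2B(x,x'), \tag{3.3}$$
$$\psi(x+\sigma)\le\psi(x)+\sigma\psi'(x)+\sigma^2\psi(x)\qquad\text{for }|\sigma|\le1. \tag{3.4}$$

*Proof.* Between $x'$ and $x$ we have $\psi''=\psi\le\psi_{\max}$. Hence
$$\tfrac12(\psi'(x)-\psi'(x'))^2=\int_{x'}^x(\psi'(t)-\psi'(x'))\,\psi''(t)\,dt\le\psi_{\max}B(x,x'),$$
which is (3.2).

Since $|\psi'|\le\psi''$, we have $\psi_{\max}-\psi_{\min}\le|\psi'(x)-\psi'(x')|$. Squaring, using (3.2) and dividing by $\psi_{\max}$ gives (3.3).

The remainder of the first order expansion in (3.4) is $\psi(x)(\cosh\sigma-1)+\psi'(x)(\sinh\sigma-\sigma)$. This is at most $\psi(x)(e^{|\sigma|}-1-|\sigma|)\le\sigma^2\psi(x)$. □

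**Theorem 3.2.** *If $D(u,u(\mu))\le\Delta\le2\nu N$, then the output of Algorithm 2 satisfies (2.15) with probability at least $7/8$.*

*Proof.* The index $J$ is independent of the other random choices. In the analysis we may therefore ignore Step 2 and follow the process for up to $T$ iterations.

Define $\theta^*$ by $\psi'(\theta^*)=\zeta^*$, and consider the potential
$$W=\sum_jB(\theta_j,\theta_j^*)+\sum_jB(\theta_j,\tilde\theta_j)+\Lambda\chi\ \ge0 .$$
Since $\|\zeta^*\|_1\le\Delta$, we have $|\theta_j^*|\le\operatorname{arsinh}N\le L$. So the initial value satisfies
$$W_0\le\sum_j|\zeta_j^*||\theta_j^*|\le\Lambda/32 .$$
Moreover $\sum_j\psi(\theta_j^*)\le2\Delta$, because $\cosh\le1+|\sinh|$. Applying (3.3) twice shows that $W\le\Lambda$ implies
$$\sum_j\psi(\theta_j)\le4\Delta+2\Lambda\le3\Lambda,\qquad \|\zeta\|_1\le\sum_j\psi(\tilde\theta_j)\le8\Delta+4\Lambda\le5\Lambda. \tag{3.5}$$

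Consider an iteration that starts with $W\le\Lambda$, and condition on the past.

*The effect of Step 1.* Let $x^0=\psi'(\theta)-\psi'(\tilde\theta)$ before this step. As $\|\theta-\bar\theta\|_\infty\le1$, the weight of index $j$ is at least $\max\{\psi(\theta_j),\psi(\tilde\theta_j)\}$. The total weight is at most $9e\Lambda+5\Lambda\le30\Lambda$.

Choosing $j$ removes the term $B(\theta_j,\tilde\theta_j)$ from $W$. By (3.2), the expected decrease of $W$ is at least
$$\|x^0\|^2/(60\Lambda). \tag{3.6}$$
After the step we still have $W\le\Lambda$, and $x=\psi'(\theta)-\zeta$ satisfies $\|x\|\le\|x^0\|$.

*The effect of Step 3.* Condition also on Step 1, and write $F=F(\zeta)$. As a function of $\theta$, the potential is $2\sum_j\psi(\theta_j)$ plus an affine function. Its gradient is
$$\nabla W=2\psi'(\theta)-\zeta^*-\zeta=(\zeta-\zeta^*)+2x,$$
and $\|\nabla W\|_1\le12\Lambda$ by (3.5). By (3.4) and (3.5), the step changes $W$ by at most $-\sigma g^T\nabla W+7\Lambda\sigma^2$.

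The projection satisfies $|\sigma|\le|\rho g^TF|$ and $|\sigma-\rho g^TF|\le(\rho g^TF)^2/4$. By (3.1), $\mathbb E[g\,g^TF]=F$ and $\mathbb E(g^TF)^2=\|F\|^2$. The expected change is therefore at most
$$-\rho\Gamma(\zeta)-2\rho F^Tx+10\Lambda\rho^2\|F\|^2\ \le\ -\rho\Gamma(\zeta)+\frac{\|x\|^2}{60\Lambda}+70\Lambda\rho^2\|F\|^2 .$$

*The whole iteration.* The term in $\|x\|^2$ is offset by (3.6). From (2.12) and (3.5) we have $\|F\|^2\le2\Gamma(\zeta)+21\Lambda$. For large $c_0$ we have $T\ge2\Lambda$, and hence $\rho\Lambda\le1/280$.

Let $W_t$ be the potential after iteration $t$, and let $\Gamma_t\ge0$ be the value of $\Gamma(\zeta)$ in that iteration. We have shown that, when $W_{t-1}\le\Lambda$,
$$\mathbb E\big[W_t+\tfrac\rho2\Gamma_t\ \big|\ \text{past}\big]\le W_{t-1}+1500\rho^2\Lambda^2=W_{t-1}+\frac{\Lambda}{32T}. \tag{3.7}$$

Let $\tau$ be the first $t\le T$ with $W_t>\Lambda$, or $T$ if there is none. Since $\chi>1$ implies $W>\Lambda$, Step 3 does not return before iteration $\tau$. Summing (3.7) over $t\le\tau$ gives
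$$\mathbb E\,W_\tau+\frac\rho2\,\mathbb E\sum_{t\le\tau}\Gamma_t\le\frac\Lambda{16}.$$
Markov's inequality now yields
$$\Pr(J>\tau)\le\Pr(W_\tau>\Lambda)\le\frac1{16},\qquad \Pr\Big(J\le\tau,\ \Gamma_J>\frac{2\Lambda}{\rho T}\Big)\le\frac1{16}.$$

So with probability at least $7/8$, the trial returns in Step 2 with $\Gamma_J\le440\,\Lambda^{3/2}T^{-1/2}$. By Lemma 2.3 and $\Delta\le2\nu N$,
$$D(u+w',u(\mu))\le51\cdot440\cdot32^{3/2}\,\Delta\sqrt{\frac{L^3\Delta}{T}}\le51\cdot440\cdot32^{3/2}\sqrt{\frac2{c_0}}\ \frac\Delta\nu .$$
For a sufficiently large absolute constant $c_0$, this is at most $\Delta/(4\nu)$. □

## 4 Efficient Implementation

### 4.1 Residual Evaluation

Index the coordinates by pairs $(i,r)$ of a sample and a class. Let $S$ consist of the first $l$ columns of the smallest Walsh–Hadamard matrix of order at least $l$. Define $S'$ in the same way with $m$ columns. Draw a row $a$ of $S$ and a row $a'$ of $S'$, uniformly and independently, and set
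$$g_{i,r}=S_{a,i}\,S'_{a',r}.$$
Both matrices have entries $\pm1$ and orthogonal columns, so (3.1) holds.

**Lemma 4.1.** *Suppose $m\le l$ and the representation (2.5) is given. Then every run of Algorithm 2 takes $O(Tl)=O(\nu^3ml^2\log^3l)$ operations.*

*Proof.* First compute all the matrices
$$SP_r\qquad\text{and}\qquad Y_{a'}=\sum_rS'_{a',r}\,SA_r .$$
Fast Walsh–Hadamard transforms do this in $O(ml^2\log l)$ operations. During the trial, maintain the vectors
$$\phi_r=S\big(h(\zeta_r)+\zeta_r^+-d_r-P_r|\zeta_r|\big),\qquad o=\sum_rC_r|\zeta_r| .$$
When one entry $\zeta_{i,r}$ changes, only $\phi_r$ and $o$ change. They change by multiples of the $i$th columns of $S$, $SP_r$ and $C_r$, at a cost of $O(l)$. By (2.5) and (2.8),
$$g^TF(\zeta)=\sum_rS'_{a',r}\,(\phi_r)_a+(Y_{a'}\,o)_a ,$$
which takes $O(m+l)$ operations.

Store $\theta$ in the form $\theta_r=S^T\Theta_r$. The mirror step subtracts $\sigma S'_{a',r}$ from $(\Theta_r)_a$ for each $r$, at a cost of $O(m)$. Reading one entry of $\theta$ costs $O(l)$. Keep the sampling weights in a binary tree of partial sums, so that drawing an index and updating its weight cost $O(\log N)$. Apart from snapshots, an iteration thus costs $O(l)$.

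A snapshot, including a rebuild of the tree, costs $O(N\log N)$. While $\chi\le1$, the Cauchy–Schwarz inequality gives $\sum|\sigma|\le\sqrt T$. So there are at most $\sqrt T$ snapshots. Since $\sqrt N\le l$ and $\sqrt N\log N=O(\sqrt T)$, their total cost is $O(Tl)$. The final use of (2.9) costs $O(ml^2)$. □

### 4.2 Total Training Time

**Theorem 4.2.** *Let $K$ be positive semidefinite, $\beta>0$, $0<\epsilon\le R$, $0<\delta<1$ and $\nu\ge2$. With probability at least $1-\delta$, Algorithms 1 and 2 return a feasible point of (2.1) with $\operatorname{gap}(z)\le\epsilon$. They use at most*
$$n_F=O\Big((1+\log_\nu l)\Big(1+\log_\nu\frac{lR}\epsilon\Big)\Big)$$
*factorizations, and the total number of operations is*
$$O\Big(n_F\,m\Big[\mathsf M(l)+\nu^3l^2\log^3l\,\log\frac{n_F}\delta\Big]\Big). \tag{4.1}$$

*Proof.* Theorem 3.2 supplies the hypothesis of Theorem 2.4. Each factorization costs $O(m\mathsf M(l))$ and is followed by at most $n_T=O(\log(n_F/\delta))$ trials. Lemma 4.1 bounds the cost of each trial, and the medians cost $O(n_TN)$. □

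**Corollary 4.3.** *(a) With $\nu=2$, the training time is $m\mathsf M(l)\log(lR/\epsilon)$, up to factors polynomial in $\log l$, $\log\log(3lR/\epsilon)$ and $\log(1/\delta)$.*

*(b) Suppose $\mathsf M(l)=O(l^\omega)$ for a fixed $\omega>2$, and $\epsilon/R,\ \delta\ge l^{-c}$ for a fixed $c$. Then Crammer and Singer's model can be trained with $O(1)$ factorizations and $O(ml^\omega)$ operations.*

*Proof.* Part (a) follows from (4.1) and $\mathsf M(l)\ge l^2$. For (b), take $\nu=\max\{2,l^{(\omega-2)/4}\}$. Then $n_F=O(1)$, and the second term in the bracket of (4.1) is $O(l^{2+3(\omega-2)/4}\log^4l)=O(l^\omega)$. □

### 4.3 Parallelization and Other Problems

The dominant work in Corollary 4.3(b) separates by class. Processor $r$ inverts $K+U_r^2$, which is the matrix of a weighted least squares classifier. The inverses are summed, the sum is inverted once, and processor $r$ forms $A_r$. The trials are mutually independent, although the iterations within a trial are sequential.

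The proofs used only four properties of (2.1): monotonicity (2.2), the existence of the central path, a balanced starting pair, and the representation (2.5). They therefore apply more widely.

**Corollary 4.4.** *Let $\mathcal F$ be either of the following sets:*

*(a) $\{(z,s):s=Qz+c\}$, where $Q\in\mathbb R^{l\times l}$, $Q+Q^T$ is positive semidefinite, and $m=1$;*

*(b) $\{(z,s):\sum_{r=1}^mE_rz_r=b,\ s_r=Q_rz_r+c_r-E_r^Tv\text{ for some }v\}$, where $m\le l$, each $Q_r\in\mathbb R^{l\times l}$ is symmetric positive semidefinite, and $(E_1,\dots,E_m)$ has at most $l$ rows, which are linearly independent.*

*Given a $\mu$-balanced pair and $0<\epsilon<N\mu$, a positive pair in $\mathcal F$ with $z^Ts\le\epsilon$ is found with probability at least $1-\delta$ within the bound (4.1). In (2.16), $3lR$ is replaced by $N\mu$.*

*Proof.* Both sets satisfy (2.2), and a positive pair guarantees the existence of the central path [25, 20].

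In case (a), (2.5) holds with $P_1=U_1(Q+U_1^2)^{-1}U_1$ and $A_1=C_1=0$. A nonsingular matrix $X$ is inverted as $(X^TX)^{-1}X^T$.

In case (b), let $H_r=(Q_r+U_r^2)^{-1}$ and $G=\sum_rE_rH_rE_r^T$. Then (2.5) holds with $P_r=U_rH_rU_r$, $A_r=U_rH_rE_r^TG^{-1}$ and $C_r=E_rH_rU_r$.

In both cases a factorization costs $O(m\mathsf M(l))$. □

Case (b) covers convex QPs whose blocks are joined by linking constraints. Case (a) includes the self-dual embedding of a linear program, for which $z=s=\bar1$ is a balanced pair [26].

## 5 Comparison with Earlier Bounds

Table 1 lists the best bounds known to us at inverse polynomial accuracy. Logarithmic and lower order factors are omitted from the earlier ones. The treewidth bound is the one proved for linear objectives, evaluated at $N=ml$ variables and width $O(l)$.

Table 1: Operation counts at inverse polynomial accuracy

| Method | Operations | $m=\sqrt l$, $\omega=2.372$ |
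|---|---|---|
| IPM [20] with block elimination | $m^{3/2}l^{\omega+1/2}$ | $l^{3.622}$ |
| Dense inverse maintenance [17] | $(ml)^\omega$ | $l^{3.558}$ |
| Small treewidth [12] | $ml^{(\omega+3)/2}$ | $l^{3.186}$ |
| One-against-all by [17] | $ml^\omega$ | $l^{2.872}$ |
| Corollary 4.3 | $ml^\omega$ | $l^{2.872}$ |

The result also improves the known bounds for a single block. The linear programming bounds of [7, 2, 16] with $n$ variables contain terms besides $n^\omega$. In [16] these are $n^{2+1/18}$ and a term that depends on rectangular matrix multiplication. Corollary 4.4(a) with $\nu=2$ has neither. Up to logarithmic factors, it costs $\mathsf M(n)$ for each halving of the duality gap, whatever the true cost of matrix multiplication is.

## 6 Conclusions

Crammer and Singer's model can be trained within the best known bound for one-against-all, for any kernel and any number of classes. At inverse polynomial accuracy, a constant number of factorizations suffices, and the coupling between the classes is resolved by cheaper stochastic iterations.

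These are worst-case operation counts in exact arithmetic. We have not analyzed rounding errors or run experiments, and the constant $c_0$ given by our proof is very large. The algorithm also stores $O(ml^2)$ numbers, so it does not replace decomposition when the kernel matrix exceeds the available memory. Reducing the storage is the most important remaining question. It would also be useful to know whether the randomness can be removed.
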